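# Optimal Approximation Rates for Distribution Free Learning under Transportation-Cost Inequalities

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper determines the minimax rate of distribution free regression when the observations are dependent and satisfy a transportation-cost inequality. Kurdila and Xu proposed such inequalities as a substitute for Bernstein's inequality. It is shown that they lead to a polynomially slower rate, whatever estimator is used. For an $s$-Hölder regressor on $[0,1]^d$ and Euclidean cost, the optimal error from $m$ observations is**

$$\inf_{\hat f}\ \sup\ \mathrm E\,\|f_\rho-\hat f\|_{L^2(\rho_X)}\asymp m^{-\frac{s}{2s+d+2}}+m^{-\frac14},$$

**up to a factor $\sqrt{\ln m}$ when $s=1+d/2$. Relative to independent sampling, the dimension rises by two and the exponent saturates at $1/4$. The lower bound holds for finite reversible Markov chains. It also holds for Lipschitz images of white noise, and hence under the Talagrand and logarithmic Sobolev inequalities. In contrast, Markov chains that contract in Wasserstein distance by a factor $\kappa$ admit the rate $(\ln a/a)^{r/(2r+1)}$, where $a=(1-\kappa)m$ and $r$ is the abstract smoothness of the regressor. In general this logarithm cannot be removed.**

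## I. Introduction

A convergence rate in distribution free learning is usually assembled from an approximation estimate and a concentration inequality. For independent and identically distributed (IID) observations, the second ingredient is Bernstein's inequality [6], [8], [10].

Kurdila and Xu [16] carried this scheme over to exponentially strongly mixing Markov chains, using an inequality of Modha and Masry [19]. Their stated goal was a general theory of approximation rates for dependent measurements. As a likely further substitute for Bernstein's inequality, they named the concentration that comes from optimal transport [2], [9]. The proposal is attractive because transport inequalities require no strong mixing and hold for many stable systems driven by noise.

The primary contribution of this paper is to determine what can be learned from a transport inequality. The answer is a different family of exponents, which no estimator can improve.

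### A. The Learning Problem

Let $(X,\mathsf d)$ be a bounded metric space, $Y=[-1,1]$ and $Z=X\times Y$. We give $Z$ the metric

$$\mathsf d_Z(z,z')=\mathsf d(x,x')+|y-y'|$$

and denote its diameter by $D$. We observe $\mathbf z=(z_1,\dots,z_m)$, $m\ge2$, from a stationary process $z_t=(x_t,y_t)$ with marginal law $\rho$.

The regressor is $f_\rho(x)=\int y\,\rho(dy|x)$, and $\|\cdot\|$ is the norm of $L^2(\rho_X)$. The risk and the empirical risk are

$$\mathcal E(f)=\int (f(x)-y)^2d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{t=1}^m(f(x_t)-y_t)^2 ,$$

so that $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2$. As in [16], the residuals $y_t-f_\rho(x_t)$ need not be martingale differences.

For a set $\Theta$ of priors, bounded by $1$, and a class $\mathcal P$ of processes, define

$$\mathcal R_m(\Theta,\mathcal P)=\inf_{\hat f}\ \sup\ \mathrm E\|f_\rho-\hat f\| .$$

The infimum is over all estimators. The supremum is over the processes in $\mathcal P$ whose regressor has a version in $\Theta$.

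### B. An Approximation Theoretic Framework

For IID data, entropy numbers of order $n^{-r}$ in the uniform norm give the rate $m^{-r/(2r+1)}$ [8], [15]. Transport inequalities control Lipschitz functions, so we also record the Lipschitz constants of the approximants.

*Definition 1:* Let $r>0$ and $q\ge0$. The set $\Theta$ has *type $(r,q)$* if every $f\in\Theta$ has approximants $f_0,f_1,\dots$ such that, with $f_{-1}=0$ and $\mathscr H_j=\{f_j:f\in\Theta\}$,

$$\ln|\mathscr H_j|\le C_12^j,\qquad \|f-f_j\|_\infty\le C_12^{-jr},\qquad \operatorname{Lip}(f_j-f_{j-1})\le C_12^{j(q-r)} .$$

We write $f_{\mathbf z}$ for a minimizer of $\mathcal E_{\mathbf z}$ over $\mathscr H_J$, where $J$ will be specified. There are three basic examples.

1. For the discrete metric on $X$, every set with entropy numbers $O(n^{-r})$ has type $(r,0)$. By Carl's inequality [4], this includes the priors of [16], whose Kolmogorov widths are $O(n^{-r})$.
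2. A set of $1$-Lipschitz functions with entropy numbers $O(n^{-r})$ has type $(r,r)$.
3. Let $\Theta^s$ be the unit ball of the Hölder space $C^s(\mathbb R^d)$, restricted to $[0,1]^d$. For integer $s$, this means that the derivatives of order $s-1$ are Lipschitz. Let $\mathsf d(x,x')=|x-x'|^\theta$ with $0\le\theta\le1$, where $\theta=0$ denotes the discrete metric. Then $\Theta^s$ has type $(s/d,\theta/d)$, as is checked in Section III.

### C. Learning Theory with Dependent Measurement Processes

Much of the work since [16] rests on inequalities that retain a variance term. Hang et al. [12] derive learning rates from any such inequality. Hang and Steinwart [13] obtain nearly IID rates when correlations of regular functions decay geometrically. Recent results treat exponentially $\tau$-mixing inputs [11] and empirical processes under geometric strong mixing [7]. Wasserstein-contractive chains are studied in [1], [21], and models with martingale noise in [23], [24].

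A transport inequality bounds fluctuations by a Lipschitz constant and contains no variance term. A direct argument therefore gives slow rates. To our knowledge, it was not known whether this loss belongs to the argument or to the problem.

Our upper bounds use standard chaining and blocking. The main new work is in the lower bounds, which draw on several earlier ideas. Slow chains with dependent noise give lower bounds for linear regression in [20]. Small displacements of the data are used against estimators in the Wasserstein contamination model of [5]. We also use Marton's coupling argument [18], Assouad's method [22], and the passage to individual lower rates in Chapter 3 of [10].

### D. Results in this Paper

Section II defines three classes of stationary processes:

- $\mathcal T(K)$, which satisfy the $L^1$ transport inequality with the same scaling as IID data;
- $\mathcal G(K)$, the Lipschitz images of Gaussian white noise;
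- $\mathcal C(\kappa)$, the Wasserstein-contractive Markov chains.

In Theorems 1–3 we take $X=[0,1]^d$, $\mathsf d(x,x')=|x-x'|^\theta$ and $K\ge K_0$, where $K_0$ depends only on $d$. Constants may depend on $d,s,\theta,r,q,C_1,D$ and $K$, but never on $m$, $\kappa$ or the process.

*Theorem 1:* Let $s>0$. Suppose that either

(i) $\mathcal P$ is $\mathcal T(K)$, or the set of finite reversible Markov chains in $\mathcal T(K)$; or

(ii) $\theta=1$ and $\mathcal G(K)\subset\mathcal P\subset\mathcal T(2K)$.

Then

$$\mathcal R_m(\Theta^s,\mathcal P)\asymp m^{-\frac{s}{2s+d+2\theta}}+m^{-\frac14}, \tag{1}$$

except that the upper bound has an extra factor $\sqrt{\ln m}$ when the two exponents coincide.

Case (ii) includes the classes defined by Talagrand's quadratic transport inequality and by the logarithmic Sobolev inequality. These stronger hypotheses thus give no better rate than the $L^1$ inequality. The upper bound is attained by least squares and holds for abstract priors.

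*Proposition 1:* Let $\Theta$ have type $(r,q)$, let $f_\rho\in\Theta$, and take $2^J\asymp m^{1/(2r+2q+1)}$. For a process in $\mathcal T(K)$,

$$\mathrm E\|f_\rho-f_{\mathbf z}\|\le C\Big(m^{-\frac{r}{2r+2q+1}}+m^{-\frac14}\Big),$$

with the same extra factor when the exponents coincide.

For the priors of [16] and the discrete metric, the exponent is $\min\{r/(2r+1),1/4\}$. For Lipschitz priors it is $r/(4r+1)$. By Theorem 1, the first is optimal for every $r$ and the second for $r=1/d$.

The lower bound has a simple cause. In each cell of side $h$, a hidden variable displaces the input by about $h$, in a direction that depends on the output. This changes the local regression by order one, but changes a Lipschitz function by only $O(h)$. The hidden variable can therefore persist through $h^{-2}$ visits to the cell without violating the Euclidean transport inequality. The $mh^d$ observations in the cell are then worth only $mh^{d+2}$ independent ones.

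The loss does not disappear after a process-dependent burn-in time.

*Theorem 2:* Let $\theta=1$. For every estimation algorithm and every positive sequence $\eta_m\to0$, there is a single process in $\mathcal G(K)$, with $\rho_X$ uniform and $f_\rho\in\Theta^s$, such that

$$\mathrm E\|f_\rho-\hat f\|\ge\eta_m\,m^{-\frac{s}{2s+d+2}}\quad\text{for infinitely many }m .$$

The next theorem isolates the part of the loss that is due to the inputs alone. The sum $s+\theta$ in (1) becomes a maximum.

*Theorem 3:* Let $\mathcal P$ consist of the processes whose inputs belong to $\mathcal T(K)$ and whose outputs, given all the inputs, are independent with laws $\rho(\cdot|x_t)$. Then

$$\mathcal R_m(\Theta^s,\mathcal P)\asymp m^{-\frac{s}{d+2\max(s,\theta)}}+m^{-\frac14},$$

with the same exception as in Theorem 1. If $\theta=1$, $s\ge1$ and the inputs are instead required to belong to $\mathcal G(K)$, the minimax rate is $m^{-s/(2s+d)}$.

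In [2], [9], transport inequalities are deduced from contraction of the transition kernel. Contraction itself gives much more than those inequalities do.

*Theorem 4:* Let $a=(1-\kappa)m\ge e$. Suppose that $\Theta$ has type $(r,q)$, that $f_\rho\in\Theta$, and that the process belongs to $\mathcal C(\kappa)$. With $2^J\asymp(a/\ln a)^{1/(2r+1)}$,

$$\mathrm E\|f_\rho-f_{\mathbf z}\|\le C\left(\frac{\ln a}{a}\right)^{\frac r{2r+1}}. \tag{2}$$

Conversely, let $r>0$ and $d>1/r$. There is a set $\Theta$ of $1$-Lipschitz functions on the Euclidean unit ball of $\mathbb R^d$, of type $(r,r)$ and with Kolmogorov widths $O(n^{-r})$, such that

$$\mathcal R_m(\Theta,\mathcal C(\kappa))\ge c\left(\frac{\ln a}{a}\right)^{\frac r{2r+1}}\qquad\text{for all }\kappa\in[\tfrac12,1),\ a\ge e .$$

We do not determine whether the factor $\sqrt{\ln m}$ is needed in the critical cases. Also, the examples in $\mathcal G(K)$ have a hidden state and are not claimed to be Markov chains on $Z$.

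## II. Measurement Process

Write $P_m$ for the law of $\mathbf z$ and $H(\cdot|\cdot)$ for relative entropy. All functions are assumed measurable, and subsets of $\mathbb R^d$ carry their usual Borel sets.

A stationary process belongs to $\mathcal T(K)$ if

$$\mathrm E\,e^{\lambda(F-\mathrm EF)}\le e^{Km\lambda^2/2} \tag{3}$$

for all $m$, all real $\lambda$, and every $F$ that is $1$-Lipschitz for the metric $\sum_{t\le m}\mathsf d_Z(z_t,z'_t)$. This is the dual form [3] of the transport inequality

$$W_1(Q,P_m)\le\sqrt{2Km\,H(Q|P_m)}\quad\text{for all }Q .$$

A stationary process in Euclidean space belongs to $\mathcal G(K)$ if each $P_m$ is the image of a standard Gaussian vector under a $\sqrt K$-Lipschitz map, or a weak limit of such images. The model case is a system with finite incremental $\ell^2$ gain driven by white noise. These laws satisfy the logarithmic Sobolev inequality with constant $K$ and Talagrand's inequality $W_2\le\sqrt{2KH}$. Either inequality implies (3) with constant $2K$ when $\theta=1$; see [9], [17].

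A stationary Markov chain on a subset of $Z$ belongs to $\mathcal C(\kappa)$, $\kappa<1$, if its transition operator satisfies $\operatorname{Lip}(PG)\le\kappa\operatorname{Lip}(G)$ for all Lipschitz $G$. This is the dual form of contraction in $W_1$.

The following two lemmas supply the difficult processes.

*Lemma 1:* Let $\rho_u$, $u\in\{\pm1\}^n$, be probability measures on $Z$ with $W_1(\rho_u,\rho_{u'})\le w$ whenever $u$ and $u'$ differ in one coordinate. Let $\tau\ge1$ be an integer. Let $S_t\in\{\pm1\}^n$ be a stationary chain with independent coordinates, each of which is redrawn from its stationary law with probability $1/\tau$ at every step. Given $(S_t)$, draw the $z_t$ independently from $\rho_{S_t}$. Then

$$(z_t)\in\mathcal T(D^2/4+2n\tau w^2).$$

*Proof:* Let $F$ be as in (3), and set $G=\mathrm E(F|S_1,\dots,S_m)$. The bounded differences inequality gives

$$\mathrm E\big(e^{\lambda(F-G)}\,\big|\,S_1,\dots,S_m\big)\le e^{\lambda^2mD^2/8}.$$

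Changing one entry $S_{t,k}$ changes $G$ by at most $w$.

Reveal the coordinates $k=1,\dots,n$ in turn, each in consecutive time blocks of length $\tau$. Couple two possible values of a block by using the same redraws afterwards. The expected number of later disagreements is at most $\tau$. Hence each martingale increment of $G$ lies, conditionally, in an interval of length $w\min(2\tau,m)$.

There are $n\lceil m/\tau\rceil$ increments, so the squared lengths sum to at most $8nm\tau w^2$. Hoeffding's lemma gives $\mathrm Ee^{\lambda(G-\mathrm EG)}\le e^{\lambda^2nm\tau w^2}$. ■

*Lemma 2:* There are a constant $K_0$ and a nonzero smooth function $\psi$ supported in $(0,1)^d$, both depending only on $d$, with the following property. Let $Q_k\subset[0,1]^d$ be finitely or countably many axis-parallel cubes with disjoint interiors and sides $h_k$. Let $\psi_k$ be $\psi$ rescaled to $Q_k$, with unchanged height, and let $\mu_k\in\mathbb R$. Then there is a process in $\mathcal G(K_0)$ with $\rho_X$ uniform and

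$$f_\rho=\sum_k\gamma_k\sin(\mu_k)\,\psi_k , \tag{4}$$

where $\gamma_k\in[1/10,1]$ depends only on $h_k$ and $d$. Reversing the sign of one $\mu_k$ changes $P_m$ by relative entropy at most

$$2\mu_k^2\,(1+mh_k^{d+2}). \tag{5}$$

*Proof:* We first assume that there are finitely many cubes.

**Step(1): Construction.** Choose a nonzero smooth $B$ supported in $[\frac13,\frac23]^d$ such that $\psi=\partial_1B$ satisfies $|\psi|\le\frac12$. Choose a smooth $\omega$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to $1$ on $[\frac13,\frac23]^d$.

Let $\omega_k$ be $\omega$ rescaled to $Q_k$. Let $B_k$ be $h_k$ times the rescaled $B$, so that $\partial_1B_k=\psi_k$. Denote the middle third of $Q_k$ by $Q'_k$. For $b=(b_k)$ with $|b_k|\le1$, put

$$T_b(x)=x+e_1\sum_kb_kB_k(x),$$

where $e_1$ is the first coordinate vector. This map is a diffeomorphism of $[0,1]^d$. It preserves each $Q'_k$ and fixes all other points. If $v$ is uniform, then $x=T_b^{-1}(v)$ has density $1+\sum_kb_k\psi_k$. Since $DT_b$ has a uniformly bounded inverse, differentiation gives

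$$|dx|\le C|dv|+C\sum_kh_k\mathbf 1\{v\in Q'_k\}\,|db_k| . \tag{6}$$

Take independent variables $v_t$ uniform on $[0,1]^d$, $y_t$ uniform on $[-1,1]$, and $g_{t,k}$ standard normal. Set $\tau_k=\lceil h_k^{-d-2}\rceil$ and

$$U_{t,k}=\mu_k+\frac1{\sqrt{\tau_k}}\sum_{j=1}^{\tau_k}g_{t-j,k},\qquad N_{t,k}=h_k^2\sum_{j=1}^{\tau_k}\omega_k(v_{t-j})^2 .$$

Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,4]$ and to $0$ on $[5,\infty)$. Define

$$b_{t,k}=y_t\,\chi(N_{t,k})\sin U_{t,k},\qquad x_t=T_{b_t}^{-1}(v_t).$$

The process $(x_t,y_t)$ is stationary. The factor $\chi$ switches off a cell that has recently been visited too often. This is what makes the Lipschitz bound hold for every noise sequence.

**Step(2): The Lipschitz bound.** Call a time $t$ *active* for $k$ if $v_t\in Q'_k$ and $N_{t,k}<5$. Any $\tau_k$ consecutive times contain at most $6h_k^{-2}$ active ones. Indeed, each earlier active time contributes $h_k^2$ to $N_{t,k}$ at the last one.

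In (6), only an active pair $(t,k)$ contributes to the sum, and there is at most one such $k$ for each $t$. For an active pair, the Cauchy–Schwarz inequality and the bound $|\nabla\omega_k|\le C/h_k$ give

$$|dU_{t,k}|^2\le\sum_{j=1}^{\tau_k}|dg_{t-j,k}|^2,\qquad |dN_{t,k}|^2\le CN_{t,k}\sum_{j=1}^{\tau_k}\mathbf 1\{v_{t-j}\in \operatorname{int}Q_k\}\,|dv_{t-j}|^2 .$$

Also $|db_{t,k}|\le|dy_t|+C|dN_{t,k}|+|dU_{t,k}|$ and $N_{t,k}<5$.

Square (6) and sum over $t$. For fixed $k$, each noise variable occurs in the sums above for at most $6h_k^{-2}$ active times, each time with weight $h_k^2$. Therefore

$$\sum_{t=1}^m|dx_t|^2\le C\big(|dv|^2+|dy|^2+|dg|^2\big),$$

where $C$ depends only on $d$. The map is smooth on a convex domain, so it is Lipschitz. Uniform variables are Lipschitz functions of normal ones, and so the process belongs to $\mathcal G(K_0)$.

**Step(3): The regressor and the information bound.** We have $\mathrm EN_{t,k}\le\tau_kh_k^{d+2}\le2$. Markov's inequality gives $\bar\chi_k:=\mathrm E\chi(N_{t,k})\ge\frac12$. Moreover $\mathrm E\sin U_{t,k}=e^{-1/2}\sin\mu_k$.

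The variables $v_t$, $y_t$, $N_{t,k}$ and $U_{t,k}$ are independent. Given $y_t=y$, the density of $x_t$ is consequently

$$1+y\,e^{-1/2}\sum_k\bar\chi_k\sin(\mu_k)\psi_k .$$

Since $\mathrm Ey_t=0$ and $\mathrm Ey_t^2=\frac13$, the marginal $\rho_X$ is uniform and (4) holds with $\gamma_k=\bar\chi_k/(3\sqrt e)$.

Reversing $\mu_k$ has the same effect on the sample as shifting fewer than $m+\tau_k$ of the $g_{t,k}$ by $-2\mu_k/\sqrt{\tau_k}$. This proves (5).

For countably many cubes we use the same formulas. Discarding the cubes with $k>n$ moves each $x_t$ by at most $\sup_{k>n}h_k$, which tends to zero. Thus $P_m$ is a weak limit of the laws already treated, and Step(3) is unchanged. ■

## III. Proofs

We use Assouad's method in the following form.

*Lemma 3:* Consider processes indexed by sign sequences $\sigma$, with a common marginal $\rho_X$ and regressors $\sum_k\sigma_k\phi_k$, where the $\phi_k$ are orthogonal. Let $I$ be a finite set of indices with $\|\phi_k\|^2=\varepsilon^2/|I|$ for $k\in I$. Suppose that reversing any one sign in $I$ changes $P_m$ by at most $9/10$ in total variation.

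For an estimator $\hat f$, let $\Delta$ be the fraction of $k\in I$ with $\sigma_k\langle\hat f,\phi_k\rangle\le0$. Then $\|f_\rho-\hat f\|\ge\varepsilon\Delta$, and $\mathrm E\Delta\ge1/20$ on average over independent fair signs.

*Proof:* Bessel's inequality gives $\|f_\rho-\hat f\|\ge\varepsilon\sqrt\Delta\ge\varepsilon\Delta$. For two sequences differing only at $k$, the two probabilities of a wrong sign at $k$ sum to at least $1/10$. ■

By Pinsker's inequality, relative entropy at most $1$ suffices in Lemma 3. We also use two elementary facts. The relative entropy between signs with means $\mu$ and $-\mu$ is at most $3\mu^2$ when $|\mu|\le\frac12$. A sum of copies of a fixed smooth bump, rescaled to disjoint cubes of sides $h_k$ and multiplied by coefficients of modulus at most $ch_k^s$, belongs to $\Theta^s$ if $c$ is small.

*Proof:* [Proof of Proposition 1] By (3), any $N$ functions $G$ on $Z$ with Lipschitz constants at most $\Lambda$ satisfy

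$$\mathrm E\max_G\Big|\frac1m\sum_{t=1}^mG(z_t)-\int G\,d\rho\Big|\le\Lambda\sqrt{\frac{2K\ln(2N)}m}. \tag{7}$$

For $f\in\Theta$ we have the telescoping sum

$$(f_J-y)^2-y^2=\sum_{j=0}^J(f_j-f_{j-1})(f_j+f_{j-1}-2y).$$

In the $j$th term, the first factor is bounded by $C2^{-jr}$ and has Lipschitz constant at most $C2^{j(q-r)}$. The second factor is bounded and has Lipschitz constant at most $C2^{jq}$. The product thus has Lipschitz constant at most $C2^{j(q-r)}$, and it ranges over at most $\exp(2C_12^j)$ functions.

Apply (7) to each term and use $\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}((f_\rho)_J)$. This gives

$$\mathrm E\|f_\rho-f_{\mathbf z}\|^2\le C2^{-2Jr}+\frac C{\sqrt m}\sum_{j=0}^J2^{j(q+1/2-r)} .$$

For the stated $J$, the term $j=J$ is of order $2^{-2Jr}$, and the term $j=0$ is of order $m^{-1/2}$. The sum is geometric unless $r=q+\frac12$, in which case it has $O(\ln m)$ equal terms. ■

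*Proof:* [Proof of Theorem 1] The first step gives the upper bound. The second gives the lower bound in case (i), and the last two give it in case (ii).

**Step(1):** We check that $\Theta^s$ has type $(s/d,\theta/d)$. Put $h_j=2^{-j/d}$. By [14], the Hölder ball has an $h_j^s$-net, for the uniform norm on $[-1,2]^d$, with at most $\exp(C2^j)$ elements, all in the ball. Let $\tilde f_j$ be an element nearest to $f$.

Fix a smooth kernel supported in the unit ball that reproduces polynomials of degree less than $s$. Let $f_j$ be the convolution of $\tilde f_j$ with this kernel at scale $h_j$.

If $\pi$ is the Taylor polynomial of $f$ at $x\in X$ of degree $\lceil s\rceil-1$, then $|\tilde f_j-\pi|\le Ch_j^s$ within distance $h_j$ of $x$. Hence

$$|f_j(x)-f(x)|\le Ch_j^s,\qquad|\nabla f_j(x)-\nabla\pi(x)|\le Ch_j^{s-1}.$$

The increment of $f_j-f_{j-1}$ between $x$ and $x'$ is therefore at most

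$$C\min\big(h_j^s,\ h_j^{s-1}|x-x'|\big)\le Ch_j^{s-\theta}|x-x'|^\theta .$$

Proposition 1 now gives the upper bound in (1).

**Step(2):** Let $1/h$ be an integer, $n=h^{-d}$ and $0<p\le1$. Divide $X$ into $n$ cubes of side $h$. Place in cube $k$ a rescaled copy $\varphi_k$ of a fixed smooth bump, supported in its interior, that takes the values $\pm1$ at two points $x_k^\pm$ at distance at most $h$.

Choose distinct numbers $\beta(u)\in(0,\,ph^\theta/(4n))$ for $u\in\{\pm1\}^n$. To sample from $\rho_u$, draw a uniform index $k$ and fair signs $\xi,\xi'$, all independent, and set

$$x=\begin{cases}x_k^{\xi u_k}&\text{with probability }p,\\0&\text{otherwise},\end{cases}\qquad y=\frac\xi2+\xi'\beta(u).$$

Reversing $u_k$ moves $x$ by at most $h^\theta$, and does so with probability $p/n$. It moves $y$ by less than $ph^\theta/n$. We may thus apply Lemma 1 with

$$w=\frac{2ph^\theta}n,\qquad\tau=\Big\lceil\frac n{p^2h^{2\theta}}\Big\rceil .$$

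Since $n\tau w^2\le8$, the process belongs to $\mathcal T(K_0)$, after enlarging $K_0$ if necessary.

The output $y_t$ determines $\beta(S_t)$ and hence $S_t$. The chain $(S_t)$ is reversible, so $(z_t)$ is a reversible Markov chain with finitely many states.

Give coordinate $k$ of $S_t$ the mean $c\sigma_kh^s$. The law of $x$ under $\rho_u$ does not depend on $u$, and the conditional mean of $y$ at $x_k^\pm$ is $\pm u_k/2$. It follows that

$$f_\rho=\tfrac c2h^s\sum_k\sigma_k\varphi_k\in\Theta^s .$$

The sample depends on $\sigma_k$ only through the values drawn for coordinate $k$. Their expected number is at most $1+m/\tau$, and the redraw times do not depend on $\sigma$. Reversing $\sigma_k$ therefore costs relative entropy at most

$$3c^2h^{2s}\big(1+mp^2h^{d+2\theta}\big).$$

This is at most $6c^2\le1$ for each of the choices

$$p=1,\quad 1/h=\big\lceil m^{1/(2s+d+2\theta)}\big\rceil\qquad\text{and}\qquad p=m^{-1/2},\quad h=1 .$$

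Lemma 3, with $\varepsilon=\frac c2\sqrt p\,h^s$, gives both terms of (1).

**Step(3):** Let $\theta=1$. Apply Lemma 2 to the partition into cubes of side $h$, where $1/h=\lceil m^{1/(2s+d+2)}\rceil$, with $\mu_k=c\sigma_kh^s$. By (4), $f_\rho\in\Theta^s$. By (5), reversing one sign costs relative entropy at most $4c^2$. Lemma 3 gives

$$\mathcal R_m(\Theta^s,\mathcal G(K))\ge c'm^{-s/(2s+d+2)} .$$

**Step(4):** Put $h=m^{-1/4}$ and $\tau=\lceil h^{-2}\rceil$. Write $x^{(1)}$ for the first coordinate of $x$. For $|b|\le1$, redefine

$$T_b(x)=x+\tfrac b2\,x^{(1)}(x^{(1)}-1)\,e_1 .$$

This is a diffeomorphism of $[0,1]^d$ with Jacobian $1+b(x^{(1)}-\frac12)$. With independent $v_t,y_t,g_t$ as in Lemma 2, set

$$U_t=\mu+\frac1{\sqrt\tau}\sum_{j=1}^\tau g_{t-j},\qquad b_t=y_t\sin U_t,\qquad x_t=h\,T_{b_t}^{-1}(v_t).$$

Then $|dx_t|\le Ch(|dv_t|+|dy_t|+|dU_t|)$ and $\sum_t|dU_t|^2\le\tau|dg|^2$. Since $h^2\tau\le2$, the process belongs to $\mathcal G(K_0)$, again after enlarging $K_0$ if necessary.

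The calculation in Lemma 2 shows that $\rho_X$ is uniform on $[0,h]^d$ and that

$$f_\rho(x)=\frac{\sin\mu}{3\sqrt e}\Big(\frac{x^{(1)}}h-\frac12\Big).$$

For $\mu=\pm ch$, this affine function has coefficients $O(c)$ and so belongs to $\Theta^s$. Its norm is of order $h$. The relative entropy between the two samples is at most $2c^2h^2(1+mh^2)\le4c^2$. Lemma 3 with one sign gives the lower bound $c'm^{-1/4}$. ■

*Proof:* [Proof of Theorem 2] Take cubes $R_i\subset[0,1]^d$, $i\ge1$, with sides $2^{-i}$ and disjoint interiors. Choose $m_i\uparrow\infty$ so that

$$\eta_{m_i}\le2^{-id},\qquad \ell_i:=m_i^{-1/(2s+d+2)}\le2^{-i}.$$

Divide $R_i$ into equal cubes whose side lies in $(\ell_i/2,\ell_i]$. Apply Lemma 2 to all of these cubes at once, with $\mu_k=c\sigma_kh_k^s$. Every $\sigma$ gives a process in $\mathcal G(K)$ with uniform inputs and $f_\rho\in\Theta^s$.

Apply Lemma 3 at sample size $m_i$ to the cubes in $R_i$, and denote the fraction of wrong signs by $\Delta_i$. Then

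$$\mathrm E_\sigma\|f_\rho-\hat f\|\ge c'\,2^{-id/2}\,\ell_i^s\ \mathrm E_\sigma\Delta_i .$$

The functions $\sigma\mapsto\mathrm E_\sigma\Delta_i$ are bounded by $1$ and have means at least $1/20$. By Fatou's lemma, some $\sigma$ satisfies $\limsup_i\mathrm E_\sigma\Delta_i\ge1/20$. Since $2^{-id/2}/\eta_{m_i}\to\infty$, this $\sigma$ gives the required process. ■

*Proof:* [Proof of Theorem 3] Put $\nu=\max(s,\theta)$. We use the approximants from Step(1) of the proof of Theorem 1, with $h_J\asymp m^{-1/(d+2\nu)}$. They satisfy

$$\operatorname{Lip}(f_j)\le Ch_j^{s-\nu}.$$

For $s<\theta$ this follows by summing the increments. For $s\ge\theta$ it holds because $f_j$ is a mollified member of the Hölder ball.

**Step(1): The empirical norm.** Let $\|g\|_m^2=m^{-1}\sum_tg(x_t)^2$ and $\xi_t=y_t-f_\rho(x_t)$. For fixed $g$, Hoeffding's lemma, applied conditionally on the inputs, gives

$$\mathrm E\exp\sum_t\Big(\tfrac12\xi_tg(x_t)-\tfrac18g(x_t)^2\Big)\le1 .$$

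The expected maximum of $\sum_t\big(2\xi_tg(x_t)-\frac12g(x_t)^2\big)$ over $g\in\mathscr H_J-f_\rho$ is thus at most $4\ln|\mathscr H_J|$. Comparing $f_{\mathbf z}$ with $(f_\rho)_J$, we obtain

$$\mathrm E\|f_{\mathbf z}-f_\rho\|_m^2\le C\big(h_J^{2s}+h_J^{-d}/m\big)\le Ch_J^{2s}. \tag{8}$$

**Step(2): The population norm.** For $f\in\Theta^s$, put

$$g_j=f_j-(f_\rho)_j,\qquad\delta_j=4C_1h_j^s,\qquad G_j=\delta_j^2\min\big\{1,(|g_j|/\delta_j-2)_+\big\}.$$

For $j\le J$ we have $|g_J-g_j|\le\delta_j$. Thus $G_j=\delta_j^2$ where $|g_J|\ge4\delta_j$, and $G_j=0$ where $|g_J|\le\delta_j$. Since the $\delta_j$ decrease geometrically,

$$g_J^2\le C\Big(\delta_J^2+\sum_{j\le J}G_j\Big),\qquad\sum_{j\le J}G_j\le Cg_J^2 .$$

The function $G_j$ ranges over at most $|\mathscr H_j|$ possibilities and has Lipschitz constant at most $Ch_j^{2s-\nu}$. By (7) and (8),

$$\mathrm E\|f_{\mathbf z}-f_\rho\|^2\le Ch_J^{2s}+\frac C{\sqrt m}\sum_{j\le J}h_j^{2s-\nu-d/2}.$$

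The two end terms are of order $m^{-1/2}$ and $h_J^{2s}$, which gives the first upper bound.

Now suppose that the inputs belong to $\mathcal G(K)$ and $s\ge1$. Then $\Gamma=\sqrt m\,\|g_J\|_m$ is a $C$-Lipschitz function of the inputs in the Euclidean norm. By Gaussian concentration [17], $\Gamma-\mathrm E\Gamma$ is sub-Gaussian with a bounded constant. Hence

$$\sqrt m\,\|g_J\|=(\mathrm E\Gamma^2)^{1/2}\le\mathrm E\Gamma+C,\qquad\mathrm E\max_{g_J}(\Gamma-\mathrm E\Gamma)^2\le Ch_J^{-d}.$$

Together with (8), this gives $\mathrm E\|f_{\mathbf z}-f_\rho\|^2\le Ch_J^{2s}$.

**Step(3): Lower bounds.** Use the grid and the points $x_k^\pm$ from Step(2) of the proof of Theorem 1. This time take bumps with $0\le\varphi_k\le1$, $\varphi_k(x_k^+)=1$ and $\varphi_k(x_k^-)=0$. Put $f_\sigma=ch^s\sum_k\sigma_k\varphi_k$.

First take IID uniform inputs, and outputs $\pm1$ with mean $f_\sigma(x)$. Reversing one sign costs relative entropy at most $3c^2mh^{2s+d}$. Lemma 3 gives the classical lower bound $c'm^{-s/(2s+d)}$ for both input classes.

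Next apply Lemma 1 to the inputs, with fair signs $S_{t,k}$ and $\tau=m$. Under $\rho_u$, let $x=x_k^{u_k}$ with probability $p/n$ for each $k$, and let $x=0$ otherwise. Here $w\le ph^\theta/n$, so the inputs belong to $\mathcal T(K_0)$ if $mp^2h^{d+2\theta}\le1$. Let $y_t=f_\sigma(x_t)$.

With probability at least $\frac12(1-1/m)^{m-1}\ge1/(2e)$, we have $S_{t,k}=-1$ for all $1\le t\le m$. On that event the sample does not depend on $\sigma_k$. Lemma 3 thus gives the lower bound $c'\sqrt p\,h^s$. The choices $p=1$, $1/h=\lceil m^{1/(d+2\theta)}\rceil$ and $p=m^{-1/2}$, $h=1$ complete the proof. ■

*Proof:* [Proof of Theorem 4]

**Step(1): The upper bound.** Put $f^*=(f_\rho)_J$ and $R(f)=\|f-f_\rho\|^2$. For $f\in\mathscr H_J$, let

$$F_f=(f-y)^2-(f^*-y)^2 .$$

This function is bounded, has Lipschitz constant at most $Ca^q$, and satisfies

$$\int F_f\,d\rho=R(f)-R(f^*),\qquad\int F_f^2\,d\rho\le C\big(R(f)+R(f^*)\big).$$

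Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, there is a constant $\lambda>0$ for which

$$\int e^{-\lambda F_f}d\rho\le1-\tfrac\lambda2R(f)+\tfrac{3\lambda}2R(f^*).$$

Contraction gives $|P^\ell G-\int G\,d\rho|\le\kappa^\ell D\operatorname{Lip}(G)$. For $G=e^{-\lambda F_f}$ and $\ell=\lceil C\ln a/(1-\kappa)\rceil$, the right side is at most $1/a$. Consequently

$$V_f=-\lambda F_f+\tfrac\lambda2R(f)-\tfrac{3\lambda}2R(f^*)-\tfrac1a$$

satisfies $P^\ell e^{V_f}\le1$ and $\int e^{V_f}d\rho\le1$.

Apply the Markov property along each residue class modulo $\ell$, and then Hölder's inequality across the classes. This gives $\mathrm E\exp\big(\ell^{-1}\sum_tV_f(z_t)\big)\le1$, and hence

$$\mathrm E\max_{f\in\mathscr H_J}\sum_tV_f(z_t)\le\ell\ln|\mathscr H_J| .$$

Because $\sum_tF_{f_{\mathbf z}}(z_t)\le0$, it follows that

$$\mathrm ER(f_{\mathbf z})\le C\big(2^{-2Jr}+2^J\ln a/a\big).$$

This proves (2).

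**Step(2): The prior.** Let $n$ range over the sufficiently large powers of two. Choose $p_1,\dots,p_n$ with $\frac12\le|p_k|\le1$ so that the points $\pm p_k$ are $cn^{-1/d}$-separated. Put $L=\lfloor c_0\ln n\rfloor$, where $0<c_0\ln4<r-1/d$. Then the set

$$O=\{0\}\cup\{\pm4^{-j}p_k:\ 0\le j<L,\ 1\le k\le n\}$$

is $2n^{-r}$-separated.

Let $\phi_k$ be the sum of the tent functions of radius $n^{-r}$ and height $\pm n^{-r}$ centered at the points $\pm4^{-j}p_k$, $0\le j<L$. Let $\Theta$ consist of all sums $\sum_k\sigma_k\phi_k$, for all the admitted $n$. These functions are $1$-Lipschitz.

At level $j$, approximate such a function by itself if $n\le2^j$, and by zero otherwise. There are at most $2^{2^j+1}$ approximants, and they span a space of dimension less than $2^{j+1}$. Thus $\Theta$ has type $(r,r)$ and the stated widths.

**Step(3): The chain.** Define $T:O\to O$ by $T(u)=u/4$ on the levels $j\le L-2$, and by $T(u)=0$ elsewhere. If $u$ is of the first kind and $u'$ is of the second, then $|u'|\le|u|/2$. It follows that $T$ is $\frac12$-Lipschitz.

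The state space is $O\times\{\pm1\}$. Put $\zeta=2(1-\kappa)\le1$. From $(x,y)$, the chain stays in place with probability $1-\zeta$. Otherwise it moves as follows.

- With probability $1-1/L$, set $u'=T(yx)$.
- With probability $1/L$, draw a uniform index $k$ and a sign $S$ with mean $\sigma_kn^{-r}$, and set $u'=Sp_k$.
- In either case, draw a fair sign $y'$ and move to $(y'u',y')$.

The map $(x,y)\mapsto yx$ is $1$-Lipschitz. Using the same random choices from two starting points therefore contracts their expected distance by the factor $1-\zeta+\zeta/2=\kappa$. The stationary chain belongs to $\mathcal C(\kappa)$.

Under the stationary law, $x=y\,T^j(Sp_k)$. Here $y$, $j$ and $(k,S)$ are independent, $y$ is a fair sign, and $j\ge0$ is geometric with parameter $1/L$. The sign $yS$ is fair and independent of $(j,k,S)$. Hence $\rho_X$ does not depend on $\sigma$, and $f_\rho=\sum_k\sigma_k\phi_k$. Since $j<L$ with probability at least $\frac12$, we have $\varepsilon\ge n^{-r}/\sqrt2$ in Lemma 3.

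The sample depends on $\sigma$ only through the pairs $(k,S)$ that are drawn. Counting the one behind the initial state, their expected number is at most $1+2a/L$. Reversing one sign costs relative entropy at most

$$3n^{-2r-1}(1+2a/L).$$

Take the smallest admitted $n$ with $n^{2r+1}\ge Ca/\ln a$. Then $L\ge c\ln a$, with $c$ independent of $C\ge1$, so the last display is at most $1$ when $C$ is large. Lemma 3 gives

$$\mathcal R_m(\Theta,\mathcal C(\kappa))\ge c\,n^{-r}\ge c'\left(\frac{\ln a}a\right)^{\frac r{2r+1}}. \qquad ■$$
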